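# Cuts Characterize Liquidity in Credit Networks with Admission Control, up to a Polylogarithmic Factor in Escrow

Claude

*Autonomous unpublished manuscript*

## Abstract

A credit network carries payments over channels of limited capacity, so it must refuse some of them. Ramseyer, Goel and Mazières showed that constraining agents gives the optimal tradeoff between liquidity and escrow on expanders, for unit payments with symmetric rates. We study the same tradeoff on every graph, for independent requests from a known distribution that may be asymmetric and may mix payment sizes. Payments may be split across paths.

We give a condition on cuts that the success probabilities of every online admission policy satisfy, and we prove an approximate converse. Suppose there are $n$ agents, sizes are integers, and $N$ bounds $n$, the sizes and the inverse request probabilities. Then any success probabilities satisfying the condition are attained, all at once and to within $1/N$, by a centralized online policy. The policy needs capacities multiplied by $O(\log n\log^2N)$ and channels that start evenly split. A factor of $\Omega(\log^2 n)$ is necessary even when $N=O(n)$.

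For unit payments with balanced, connected demand on a graph of edge expansion $h\ge2$, the logarithms can be removed. A rule that reads only the balances of the payer and payee gives every payment type failure probability $O(1/h)$.

**Keywords:** Credit Networks, Payment Channels, Admission Control, Network Flows

## 1 Introduction

Money rarely returns the way it came. A firm pays its workers, the workers pay shops, and the shops pay the firm. Some payments are large and rare, and others are small and frequent. A payment network must carry this traffic with a fixed stock of locked capital. Its designer needs to know what levels of service that capital can support.

The *credit network* [5] models this question, and it describes Layer-2 systems such as Lightning. Agents are joined by channels, each channel holds a fixed amount of escrow, and a payment shifts ownership of escrow along paths. The *liquidity* of a kind of payment is the long-run probability that it succeeds.

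The classical analysis assumes that any two agents pay each other equally often. The stationary distribution is then uniform, and liquidity becomes a counting or volume problem [5, 6, 7]. Under this assumption, Ramseyer, Goel and Mazières [14] showed that deliberately refusing feasible payments can be useful. Suitable limits on each agent's balance make an expander behave like a star, which gives every pair the optimal order of liquidity for its credit. They asked what happens under more realistic demand. Earlier, Dandekar et al. [5] had asked whether liquidity in general graphs can be expressed through structural properties of the network.

We answer both questions, up to a polylogarithmic factor in escrow, for networks that may choose which payments to refuse. Requests are drawn independently from a known distribution, and payments may be split across paths. Assign a target liquidity to every kind of payment. Each cut of the network then imposes three requirements:

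1. On average, the accepted payments move no net value across the cut.
2. No accepted payment that crosses the cut exceeds the cut's capacity.
3. The *variance* of the accepted traffic across the cut is at most twice the product of the cut's *capacity* and its *discretion*. Discretion measures how much traffic is sometimes accepted and sometimes refused.

These requirements are necessary (Theorem 3.2). Each one treats the network as a single channel, and ignores that one refusal affects exponentially many cuts, which may fill and drain at very different speeds.

Our main result is that they are nevertheless nearly sufficient (Theorem 3.3). Let $N$ bound the number $n$ of agents, the integer payment sizes and the inverse request probabilities. Multiply the capacities by $O(\log n\log^2N)$ and split each channel evenly. Then one centralized policy meets all the targets to within $1/N$. For $N$ polynomial in $n$ the factor is $O(\log^3n)$, and it cannot be reduced below $\Omega(\log^2n)$ (Theorem 4.4).

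In the setting of [14], namely unit payments on an expander, we also remove the logarithms. Symmetry can be weakened to *balance*, meaning that each agent pays as often as it is paid. For connected demand this costs only a constant factor, and the rule is local and does not depend on the demand (Theorem 4.5).

Earlier work on asymmetric demand mostly concerns the first requirement. Sivaraman et al. [17] bound throughput by the largest circulation in the demand. Varma and Maguluri [19] and Sankagiri and Hajek [15] give protocols that are optimal in queueing and fluid models. With finite capacity, networks can deadlock [18]. Banerjee, Freund and Lykouris [1] and Kanoria and Qian [11] bound the loss in an aggregate objective in closed networks of vehicles or scrip, which have no channel graph. Pickhardt [12] uses cuts to describe the feasible distributions of wealth, and Bienkowski et al. [3] study adversarial admission on one channel. We know of no earlier characterization of the attainable liquidity vectors of a general network with finite capacities.

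Closest to our method is the work of Kanoria, Montanari, Tse and Zhang [10] on energy storage. They run a linear controller inside hard limits and analyze it on one- and two-dimensional grids. Our routing lemma adapts the heat-kernel and entropy argument behind the tight localization bound for electrical flows of Gurel-Gurevich, Nachmias and Sachdeva [9], which improved on [16]. The link between localization and oblivious routing [13] appears in [8, 20]. Our passage between time scales follows the fundamental lemma of real interpolation [2]. The local rule for expanders is an instance of the misanthrope process of Cocozza-Thivent [4].

Section 2 gives the model and Section 3 states the characterization. Section 4 explains the policy and treats the lower bound and expanders. Section 5 gives applications. Longer proofs are in the appendix.

## 2 The Credit Network Model

A *credit network* $G$ has a set $V$ of $n\ge2$ agents and at most one channel between each pair. Channel $g$ has a real capacity $c_g>0$. We write $c(S)$ for the total capacity of the channels with exactly one end in $S\subseteq V$. The network $\alpha G$ has every capacity multiplied by $\alpha$.

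A *configuration* divides the capacity of each channel between its two ends. The *score* of an agent is the total that it owns. A payment of size $s$ is *feasible* if there is a flow of value $s$ from the payer to the payee in which no agent sends more along a channel than it owns there. A payment may use several paths, but it is accepted or refused as a whole.

**Definition 2.1 (Demand).** A *demand* is a finite list of payment *types*. Type $e$ has a payer, a different payee, a positive integer size $s_e$ and a probability $\lambda_e>0$, with $\sum_e\lambda_e=1$. Several types may share their endpoints. At each step, one request is drawn independently from $\lambda$.

Throughout, $N$ is any number such that
$$N\ge n,\qquad s_e\le N,\qquad \lambda_e\ge 1/N\quad\text{for all }e. \tag{1}$$
In particular there are at most $N$ types. Type $e$ *crosses* $S$ if exactly one of its endpoints is in $S$. Accepting it changes the score vector by
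$$v_e=s_e(\mathbf 1_{\text{payee}}-\mathbf 1_{\text{payer}}).$$
For $v\in\mathbb R^V$ we write $v(S)=\sum_{x\in S}v(x)$.

**Definition 2.2 (Policy and Liquidity).** A *policy* accepts or refuses each request, possibly at random, and accepts only feasible ones. It is *online* if it does not see future requests, and *clairvoyant* if it may see them. Let $p^T_e$ be the expected number of type $e$ payments accepted in the first $T$ steps, divided by $\lambda_eT$. The policy *attains* $p$ if $p$ is a limit point of $p^T$ as $T\to\infty$. It *attains $p$ to within $\varepsilon$* if every limit point is within $\varepsilon$ of $p$ in every coordinate.

The node constraints, group limits and predicates of [14] are all online policies. So is accepting every feasible payment.

### 2.1 Properties of Credit Networks

Orient the channels arbitrarily. For a signed flow $y$, let $\partial y\in\mathbb R^V$ be its vector of net inflows. We use two standard facts.

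First, the total score of a set $S$ always lies in a fixed interval of length $c(S)$.

Second, a payment is feasible exactly when the score vector it would produce belongs to some configuration. Indeed, the difference between that configuration and the current one is the required flow. This is the route independence of [5]. In particular, suppose every channel starts evenly split. Then a sequence of payments is feasible exactly when each of its partial sums equals $\partial y$ for some $y$ with $|y(g)|\le c_g/2$ for all $g$.

## 3 Constrained Credit Networks

### 3.1 The Cut Condition

A *target* is a vector $p$ with $p_e\in[0,1]$ for every type. Set
$$a_e=\lambda_ep_e,\qquad \rho_e=\lambda_ep_e(1-p_e).$$
The number $a_e$ is the rate of accepted payments of type $e$. A policy has room to raise or lower this rate by $\rho_e$. The *variance* and the *discretion* of a cut are
$$\sigma^2(S)=\sum_{e\text{ crosses }S}a_es_e^2,\qquad r(S)=\sum_{e\text{ crosses }S}\rho_es_e .$$
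A type is *active* if $p_e>0$.

**Definition 3.1 (Cut-Feasible Target).** A target $p$ is *balanced* if $\sum_ea_ev_e=0$. It is *cut-feasible* for $G$ if it is balanced and every $S\subseteq V$ satisfies
$$s_e\le c(S)\quad\text{for every active }e\text{ crossing }S, \tag{2}$$
$$\sigma^2(S)\le 2\,c(S)\,r(S). \tag{3}$$

For unit payments, (3) says that the failure probability across $S$, averaged with weights $a_e$, is at least $1/(2c(S))$. The condition is convex in $p$, since its left side is linear and its right side is concave.

**Theorem 3.2.** *From any initial configuration, a vector attained by an online policy on $G$ is cut-feasible for $G$. A vector attained by a clairvoyant policy on $G$ is cut-feasible for $18G$.*

*Proof.* See Appendix A. ∎

### 3.2 Sufficiency

**Theorem 3.3.** *There is a factor $\alpha=O(\log n\log^2N)$, depending only on $n$ and $N$, with the following property. For every network $G$, every demand satisfying (1), and every target $p$ that is cut-feasible for $G$, some online policy on $\alpha G$, started with every channel evenly split, attains $p$ to within $1/N$.*

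*Proof.* Combine Lemmas 4.2 and 4.3 below. ∎

The policy knows the demand and sees every request. It never delays a payment or settles on-chain. The factor $\alpha$ does not depend on the capacities, and $N$ may be increased to reduce the error.

The policy has memory, but memory is not needed in steady state. Take a limit point of the time-averaged joint law of the score vector, the request and the decision. Only finitely many score vectors occur, because sizes are integers. Let $b_e(x)$ be the conditional probability of accepting type $e$ at score vector $x$. The limiting law of the score vector is stationary for the chain that accepts with probability $b_e(x)$, and it gives the same liquidity. This rule depends only on the score vector, so it is a randomized analogue of the well-formed predicates of [14].

## 4 Liquidity Analysis

### 4.1 General Graphs

Suppose that each request of type $e$ were accepted independently with probability $p_e$. Over $\tau$ steps, the score of $S$ would fluctuate by about $\sqrt{\tau\sigma^2(S)}$. The channels can hold $c(S)$ of this amount. Adjusting acceptance rates over the same period can cancel another $\tau r(S)$. Condition (3) implies
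$$\tau\sigma^2(S)\le\bigl(c(S)+\tau r(S)\bigr)^2\quad\text{for every }\tau>0. \tag{4}$$
So at every time scale, the fluctuations satisfy a cut condition in a graph that has both the channels and the payment types as edges. The next lemma turns such a cut condition into flows. From now on, $\ell=4\ln n$.

**Lemma 4.1.** *Let $H$ be a multigraph on $V$ with capacities $\kappa_g>0$ and cut function $\kappa(S)$. Suppose that finitely many vectors $v_i\in\mathbb R^V$ and weights $\beta_i\ge0$ satisfy, for all $S$ and $i$,*
$$|v_i(S)|\le\kappa(S),\qquad\sum_i\beta_iv_i(S)^2\le\kappa(S)^2 .$$
*Then there are flows $y_i$ on $H$ with $\partial y_i=v_i$ such that, on every edge $g$,*
$$\max_i|y_i(g)|\le\ell\kappa_g,\qquad\sum_i\beta_iy_i(g)^2\le\ell\kappa_g^2 .$$

*Proof.* See Appendix B.1. ∎

We apply the lemma at the scales $\tau=2^k$ for $0\le k\le K$, where $K=\lceil\log_2(64N^{10})\rceil$. At each scale, it divides a payment into a part held in the channels and a part cancelled through other payments.

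A *plan* for $(G,p)$ consists of channel flows $y_e^k$ and numbers $q_e^k(f)$, for active types $e,f$ and $0\le k\le K$, such that
$$v_e=\partial y_e^k+\sum_fq_e^k(f)\,v_f,\qquad q_e^0=0,\qquad y_e^K=0, \tag{5}$$
$$|y_e^k(g)|\le\ell c_g,\qquad\sum_ea_e\,y_e^k(g)^2\le\ell\,2^{-k}c_g^2, \tag{6}$$
$$|q_e^k(f)|\le\ell\,2^k\rho_f,\qquad\sum_ea_e\,q_e^k(f)^2\le\ell\,2^k\rho_f^2. \tag{7}$$
Call a target *interior* if it is balanced and $\rho_e\ge1/(8N^5)$ for every active $e$.

**Lemma 4.2.** *Every balanced target $p$ is within $1/(2N)$, in every coordinate, of an interior target $\tilde p$ that depends only on $p$, $N$ and the demand. Whenever $p$ is cut-feasible for $G$, the pair $(G,\tilde p)$ has a plan.*

*Proof.* See Appendix B.2. ∎

The policy reads a plan as a repayment schedule. A random excess of type $e$ payments is first held entirely in the channels. By an age proportional to $2^k$, only the part $y_e^k$ remains there, and the rest has been offset by small changes in acceptance rates. The policy runs these schedules for all past steps at once. Conditions (6) and (7) bound the variance of the total load on each channel and each type. A potential function vetoes the rare steps that threaten a limit.

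**Lemma 4.3.** *There is a factor $\alpha=O(\log n\log^2N)$, depending only on $n$ and $N$, such that the following holds. If $p$ is interior and $(G,p)$ has a plan, then an online policy on $\alpha G$, started evenly split, attains $p$ to within $1/(2N)$.*

*Proof.* See Appendix B.3. ∎

### 4.2 Grids

The factor must grow with $N$, even for two agents. Take unit payments in opposite directions with $\lambda=(1/3,2/3)$ and $p=(1,1/2)$. This target is cut-feasible for a channel of capacity $2$. With capacity $C$, any $\lfloor C\rfloor+1$ consecutive requests of the first type include a refusal. An error of $1/N$ therefore requires $C=\Omega(\log N)$.

A larger loss comes from the interaction between cuts. In the next example, channels run along the rows of a grid, while discretion runs along its columns.

**Theorem 4.4.** *For every $m\ge2$ there are a network $G$ with $n=m^2+1$, a demand of unit payments satisfying (1) with $N=4m^2+2m$, and a cut-feasible target $p$ with the following property. If an online policy on $\alpha G$ attains $p$ to within $1/N$, from any initial configuration, then $\alpha\ge(\ln m)^2/20$.*

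*Proof.* See Appendix C. ∎

### 4.3 Expander Graphs

Let $h(G)=\min_{0<|S|\le n/2}c(S)/|S|$ be the edge expansion. Let $D\le h(G)$ be a positive even integer, and start with evenly split channels. Define the *balance* of an agent to be $D/2$ plus the net amount it has received.

As shown in [14], every unit payment that keeps all balances in $\{0,\dots,D\}$ is feasible. Indeed, the net amount received by a set $S$ is then at most $\frac D2\min(|S|,n-|S|)\le c(S)/2$ in absolute value. The max-flow min-cut theorem supplies the flow required in Section 2.1.

Call a demand *balanced* if $\sum_e\lambda_ev_e=0$, and *connected* if its types, viewed as edges, connect $V$. For example, payments around a directed cycle at equal rates are balanced but not symmetric.

**Theorem 4.5.** *For each positive even $D$ there is an explicit function $b:\{0,\dots,D\}^2\to[0,1]$ with the following property. Let $h(G)\ge D$, and start evenly split. Accept a unit payment from an agent with balance $x$ to an agent with balance $y$ with probability $b(x,y)$. Then all balances stay in $\{0,\dots,D\}$. For every balanced, connected demand of unit payments, every type has liquidity at least $1-253/D$.*

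*Proof.* See Appendix D. ∎

The order $1/D$ is optimal. The proof of Theorem 3.2 uses only the length of the interval containing the score. It shows that any online policy that keeps an agent's balance in $\{0,\dots,D\}$ fails some type involving that agent with probability at least $1/(2D)$.

## 5 Cryptocurrency Applications and Future Work

Let $\alpha$ be the factor of Theorem 3.3. The first application needs no additional capital. It shows that edge connectivity suffices to approach the circulation bound of [17], with no assumption on expansion.

**Corollary 5.1.** *Let $s$ be the largest payment size and $k$ the least capacity of a cut crossed by some type. Suppose $k\ge\alpha s$. For every balanced target $p^*$, an online policy on $G$, started evenly split, attains $(1-\alpha s/k)\,p^*$ to within $1/N$.*

*Proof.* Put $p=(1-\alpha s/k)p^*$, which is balanced. In $\alpha^{-1}G$, every cut crossed by a type has capacity at least $k/\alpha\ge s$. Since $1-p_e\ge\alpha s/k$, we have $\sigma^2(S)\le(k/\alpha)\,r(S)$. So $p$ is cut-feasible for $\alpha^{-1}G$, and Theorem 3.3 applies. ∎

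For a balanced demand we may take $p^*=\mathbf 1$. With unit payments and an even start, the best worst-type failure probability of an online policy is therefore between $1/(2k)$ and $\alpha/k+1/N$. The lower bound is (3).

The second application is the choice of escrow. Suppose a designer has a set of permitted channels, a nonnegative price per unit of capacity on each, and a balanced target $p$.

**Corollary 5.2.** *There is an explicit second-order cone program of size polynomial in $N$ with two properties. Its optimal value is at most the price of any permitted network in which an online policy attains $p$. Any feasible solution of value $P$ yields a permitted network of price $\alpha P$ and an online policy that, started evenly split, attains $p$ to within $1/N$.*

*Proof.* Form $\tilde p$ as in Lemma 4.2. Minimize the price of $c\ge0$ subject to (5)–(7) for $\tilde p$, with $c$, $y$ and $q$ as variables. After taking square roots, each constraint is linear or a second-order cone constraint. Theorem 3.2 and Lemma 4.2 give the first property. Lemma 4.3 gives the second, once channels of capacity zero are discarded. ∎

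Finally, the two main theorems together bound the value of forecasting individual payments.

**Corollary 5.3.** *If a clairvoyant policy attains $p$ on $G$, then an online policy on $18\alpha G$, started evenly split, attains $p$ to within $1/N$.*

### 5.1 Future Work

For $N$ polynomial in $n$, the best factor in Theorem 3.3 lies between $\Omega(\log^2n)$ and $O(\log^3n)$. We have not closed this gap.

The general policy is centralized and depends on the demand. Theorem 4.5 avoids both restrictions, but only for balanced unit payments on expanders. It would be useful to know how far local rules can go on other graphs. Multi-party channels, correlated requests, and large payments that must use a single path are outside our results.

## 6 Conclusion

Once a credit network may refuse payments, its attainable liquidity under known, independent requests has a simple approximate description. Accepted traffic must be balanced, each accepted payment must fit through the cuts it crosses, and the variance across each cut must be covered by capacity times discretion. Up to a polylogarithmic factor in escrow and a small additive error, an evenly funded network faces no other obstruction.

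# Appendix

## A Proof of Theorem 3.2

All limits are along a sequence of horizons $T$ with $p^T\to p$. Scores are bounded, so $\sum_e\lambda_ep_e^Tv_e=O(1/T)$, and $p$ is balanced. An active type is accepted with positive probability, which gives (2). Both statements also hold for clairvoyant policies.

Fix $S$, and write $c=c(S)$ and $d_e=v_e(S)$.

**Online policies.** Choose one of the first $T$ steps uniformly at random. Let $X$ be the score of $S$ just before that step. Let $b_e\in[0,1]$ be the conditional probability, given the past, that a request of type $e$ would be accepted. Then $\mathbb Eb_e=p_e^T$.

The expected increments of the bounded function $(X-\mathbb EX)^2$ telescope over the $T$ steps. Since the request is independent of the past, this gives
$$\sum_e\lambda_ep_e^Td_e^2+2\sum_e\lambda_ed_e\operatorname{Cov}(X,b_e)=O(1/T).$$
The variable $X$ is within $c/2$ of a constant, so
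$$|\operatorname{Cov}(X,b_e)|\le\tfrac c2\,\mathbb E|b_e-p_e^T|\le c\,p_e^T(1-p_e^T).$$
The last step uses $|b-t|\le b(1-t)+(1-b)t$ for $b,t\in[0,1]$. Letting $T\to\infty$ gives (3).

**Clairvoyant policies.** Let $\nu=\sum_e\lambda_ep_e^2d_e^2$. If $\nu=0$, no active type crosses $S$ and there is nothing to prove. Otherwise $0<\nu\le c^2$ by (2). Put $\tau=\lceil16c^2/\nu\rceil\le17c^2/\nu$.

Let $I_{t,e}$ indicate that request $t$ has type $e$. Let $A_{t,e}$ indicate that it has type $e$ and is accepted. Over a window of $\tau$ steps, set $Z=\sum_{t,e}d_ep_eI_{t,e}$. This is a sum of $\tau$ independent variables with mean zero, variance $\nu$ and absolute value at most $c$. Hence
$$\mathbb EZ^4\le3(\tau\nu)^2+c^2\tau\nu\le4(\tau\nu)^2 .$$
By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt{\tau\nu}}2\ge2c .$$
On the other hand, $|\sum_{t,e}d_eA_{t,e}|\le c$. So in every window,
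$$c\le\sum_{t,e}|d_e|\,\mathbb E|A_{t,e}-p_eI_{t,e}| .$$
We have $|A_{t,e}-p_eI_{t,e}|=(1-p_e)A_{t,e}+p_e(I_{t,e}-A_{t,e})$, whose long-run mean is $2\rho_e$. Averaging over consecutive windows gives $c\le2\tau r(S)$, and so $\nu\le34\,c\,r(S)$.

Finally, $\sigma^2(S)-\nu=\sum_e\rho_ed_e^2\le c\,r(S)$ by (2). Thus $\sigma^2(S)\le35\,c\,r(S)$, which implies (3) for $18G$. ∎

## B Proof of Theorem 3.3

### B.1 Proof of Lemma 4.1

Each $v_i$ sums to zero on every component of $H$. We may discard isolated vertices and assume that $H$ has an edge. For $\varphi\in\mathbb R^V$, write $\nabla\varphi=\partial^{\mathsf T}\varphi$ and
$$\|\varphi\|=\sum_g\kappa_g|\nabla\varphi(g)| .$$
For $\varphi\ge0$ we have
$$\langle v_i,\varphi\rangle=\int_0^\infty v_i(\{\varphi>t\})\,dt,\qquad\|\varphi\|=\int_0^\infty\kappa(\{\varphi>t\})\,dt .$$
The hypotheses and Minkowski's inequality therefore give
$$|\langle v_i,\varphi\rangle|\le\|\varphi\|,\qquad\sum_i\beta_i\langle v_i,\varphi\rangle^2\le\|\varphi\|^2. \tag{8}$$

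**Reduction to an average.** For a family of flows $y=(y_i)$ with $\partial y_i=v_i$, define
$$\operatorname{cost}_g(y)=\frac{\max_i|y_i(g)|}{\kappa_g}+\frac{\sum_i\beta_iy_i(g)^2}{\kappa_g^2}.$$
We want a family whose costs are all at most $\ell$. Consider the set of vectors that dominate the cost vector of some family. It is convex and upward closed, and it is closed because bounded costs imply bounded flows.

If this set omitted $\ell\mathbf 1$, strict separation would give a probability vector $w$ on the edges with $\inf_y\sum_gw_g\operatorname{cost}_g(y)>\ell$. Costs are nonnegative, so a small perturbation would make $w$ strictly positive. It therefore suffices, given a strictly positive probability vector $w$, to find a family with $\sum_gw_g\operatorname{cost}_g(y)\le\ell$.

**The heat kernel.** Let $L$ be the Laplacian with conductances $\kappa_g^2/w_g$. Let $m_x=\frac12\sum_{g\ni x}w_g$, which is a probability vector, and let $M=\operatorname{diag}(m)$. For each vertex $z$, define
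$$k_t^z=\exp(-tM^{-1}L)\,\mathbf 1_z/m_z .$$
For $t>0$ this function is positive on the component of $z$ and zero elsewhere. It satisfies $\sum_xm_xk_t^z(x)=1$.

Write $k=k_t^z$, and let $\bar k_g$ be the average of $k$ over the two ends of $g$. Then $\sum_gw_g\bar k_g=1$. Sum over the component of $z$, and use Cauchy–Schwarz and the fact that the logarithmic mean is at most the arithmetic mean:
$$\|k\|^2\le\sum_g\frac{\kappa_g^2}{w_g}\frac{\nabla k(g)^2}{\bar k_g}\le\sum_g\frac{\kappa_g^2}{w_g}\nabla k(g)\,\nabla\ln k(g)=-\frac{d}{dt}\sum_xm_xk(x)\ln k(x).$$
The entropy $\sum_xm_xk(x)\ln k(x)$ starts at $\ln(1/m_z)$ and is nonnegative by Jensen's inequality. Hence
$$\Gamma:=2\int_0^\infty\sum_zm_z\|k_t^z\|^2\,dt\le2\sum_zm_z\ln\frac1{m_z}\le2\ln n. \tag{9}$$

**The flows.** Let $\varphi_j$ be eigenfunctions of $M^{-1}L$ forming an orthonormal basis with respect to $m$, with eigenvalues $\mu_j$. Then $k_t^z=\sum_j\exp(-t\mu_j)\varphi_j(z)\varphi_j$. The potential
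$$\psi_i=\sum_{\mu_j>0}\frac{\langle v_i,\varphi_j\rangle}{\mu_j}\varphi_j$$
solves $L\psi_i=v_i$. For any $v$ that sums to zero on each component, expanding in this basis gives
$$\langle v,\psi_i\rangle=2\int_0^\infty\sum_zm_z\langle v,k_t^z\rangle\langle v_i,k_t^z\rangle\,dt. \tag{10}$$

Take the electrical flows $y_i(g)=(\kappa_g^2/w_g)\nabla\psi_i(g)$, which satisfy $\partial y_i=v_i$. By (10) with $v=v_i$, and by (8),
$$\sum_gw_g\frac{\sum_i\beta_iy_i(g)^2}{\kappa_g^2}=\sum_i\beta_i\langle v_i,\psi_i\rangle\le\Gamma .$$
By (10) with $v=\partial\mathbf 1_g$, and by (8),
$$\sum_gw_g\frac{\max_i|y_i(g)|}{\kappa_g}=\sum_g\kappa_g\max_i|\nabla\psi_i(g)|\le2\int_0^\infty\sum_zm_z\|k_t^z\|\sum_g\kappa_g|\nabla k_t^z(g)|\,dt=\Gamma .$$
By (9), the weighted cost is at most $2\Gamma\le\ell$. ∎

### B.2 Proof of Lemma 4.2

**The interior target.** Since $p$ is balanced, the values $a_es_e$ form a circulation. So every active type lies on a simple directed cycle of active types. Choose one such cycle for each active type, and send value $1/(2N^2)$ around it. The total $z_e$ on an active type lies in $[1/(2N^2),1/(2N)]$.

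Put $p_e^\circ=z_e/(\lambda_es_e)$ for active $e$, and $p_e^\circ=0$ otherwise. Then $p^\circ$ is balanced, and $1/(2N^3)\le p_e^\circ\le1/2$ on active types. Let
$$\tilde p=\Bigl(1-\frac1{2N}\Bigr)p+\frac1{2N}\,p^\circ .$$
This target is balanced, is within $1/(2N)$ of $p$, and has the same active types. On these, both $\tilde p_e$ and $1-\tilde p_e$ are at least $1/(4N^4)$, and one of them is at least $1/2$. So $\tilde p$ is interior.

Suppose $p$ is cut-feasible for $G$. Then $p^\circ$ satisfies (3), because $s_e\le c(S)$ and $1-p^\circ_e\ge1/2$ for every active $e$ crossing $S$. By convexity, $\tilde p$ is cut-feasible.

**The plan.** From here on, $a$, $\rho$, $\sigma^2$ and $r$ refer to $\tilde p$. For $0<k<K$, let $H_k$ contain the channels, together with an edge of capacity $2^k\rho_fs_f$ from the payer to the payee of each active type $f$. Let $H_0$ contain only the channels. Let $H_K$ contain only the type edges, with capacities $2^K\rho_fs_f$.

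We apply Lemma 4.1 to $H_k$, with the active vectors $v_e$ and the weights $\beta_e=2^ka_e$. Its hypotheses hold in each case.

- For $0<k<K$, they are given by (2) and (4).
- For $k=0$, they follow from (2) and $\sum_ea_e\le1$.
- For $k=K$, the active types crossing $S$ have total size at most $8N^5r(S)\le2^{K/2}r(S)$. So each has size at most $2^Kr(S)$, and $2^K\sigma^2(S)\le(2^Kr(S))^2$.

Let $y_e^k$ be the channel part of the resulting flow for $v_e$. Let $q_e^k(f)$ be its value on the edge of $f$, divided by $s_f$. The conclusions of Lemma 4.1 are exactly (5)–(7). ∎

### B.3 Proof of Lemma 4.3

Let $\theta=C_0\ln N$, where $C_0$ is a large absolute constant fixed below. Put $B=\lceil24K\ell\theta\rceil$ and $\alpha=2B=O(\log n\log^2N)$. Inactive types are always refused, and $e,f$ range over active types.

**Schedules.** Let $t_k=B(2^k-1)$ and $J=t_K$. For integers $j\in[t_k,t_{k+1}]$, define $(Y_e^j,Q_e^j)$ by linear interpolation from $(y_e^k,q_e^k)$ to $(y_e^{k+1},q_e^{k+1})$. Keep them constant for $j\ge J$. Put $U_e^j=Q_e^{j+1}-Q_e^j$. Both $Y_e^j$ and $U_e^j$ vanish for $j\ge J$, and (5) gives
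$$\partial Y_e^0=v_e,\qquad\partial(Y_e^{j+1}-Y_e^j)=-\sum_fU_e^j(f)v_f,\qquad\sum_{j<J}U_e^j=q_e^K. \tag{11}$$

A *monitor* is a channel or an active type. There are $M\le2N^2$ monitors. Each has coefficient vectors $h^j$, indexed by active types:
$$h_e^j=\frac{Y_e^j(g)}{Bc_g}\ \text{ for a channel }g,\qquad h_e^j=-\frac{U_e^j(f)}{\rho_f}\ \text{ for a type }f .$$
We suppress the monitor in the notation. Put $\nu_j=\sum_ea_e(h_e^j)^2$.

Consider the $B2^k$ indices $j\in[t_k,t_{k+1})$. For a channel, (6) and convexity give $|h_e^j|\le\ell/B$ and $\nu_j\le\ell2^{-k}/B^2$. For a type, we have $U_e^j=(q_e^{k+1}-q_e^k)/(B2^k)$, so (7) gives $|h_e^j|\le3\ell/B$ and $\nu_j\le6\ell2^{-k}/B^2$. Every monitor therefore satisfies
$$\theta|h_e^j|\le1,\qquad\sum_j\nu_j\le\frac{6K\ell}B\le\frac1{4\theta}. \tag{12}$$

**Memory and potential.** The policy stores a list $\xi=(\xi^0,\dots,\xi^{J-1})$ of vectors indexed by active types, initially zero. For each monitor and $0\le i\le J$, define
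$$F_i(\xi)=\sum_{j<J}\langle h^{i+j},\xi^j\rangle,\qquad\gamma_i=\exp\Bigl(\frac iJ+2\theta^2\sum_{j<i}\nu_j\Bigr).$$
Then $F_J=0$, and $1=\gamma_0\le\gamma_i\le\Lambda$, where $\Lambda=\exp(1+\theta/2)$. Define
$$\Psi(\xi)=\sum_{\text{monitors}}\ \sum_{i<J}\gamma_i\cosh\bigl(\theta F_i(\xi)\bigr),$$
and call $\xi$ *safe* if $\Psi(\xi)\le\frac12\exp\theta$.

Let $\delta=4MJ\Lambda\exp(-\theta)$. We have $J\le\theta N^{O(1)}$ and $\ell2^K\le N^{O(1)}$. So a large enough $C_0$ ensures
$$\delta\,(2+N\ell2^K)\le\frac1{2N^2}. \tag{13}$$
In particular the initial memory is safe, since $\Psi(0)\le MJ\Lambda$.

The memory determines a channel flow and a vector of rate adjustments:
$$y(\xi)=\sum_{j,e}\xi_e^jY_e^j,\qquad u_f(\xi)=-\sum_{j,e}\xi_e^jU_e^j(f).$$
If $\xi$ is safe, then $|F_0(\xi)|\le1$ for every monitor. This says that
$$|y(\xi)(g)|\le Bc_g,\qquad|u_f(\xi)|\le\rho_f. \tag{14}$$

**The policy.** At each step, with $u=u(\xi)$, do the following.

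1. If the request has active type $e$, accept it *tentatively* with probability $p_e+u_e/\lambda_e$.
2. For every active $e$, let $\eta_e$ be the indicator of a tentative acceptance of type $e$, minus $a_e+u_e$. Form the proposal $\xi'=(\eta,\xi^0,\dots,\xi^{J-2})$.
3. If $\xi'$ is safe, *commit*: replace $\xi$ by $\xi'$, and carry out the payment if it was tentatively accepted. Otherwise *veto*: refuse the request and leave $\xi$ unchanged.

The memory is always safe. By (14), the probability in step 1 lies in $[0,1]$, and $a_e+u_e\le2a_e$. Given the past, $\eta$ has mean zero, and $|\eta_e|\le1$.

**Accepted payments are feasible.** By (11),
$$\partial y(\xi')-\partial y(\xi)=\sum_e\eta_ev_e+\sum_fu_fv_f .$$
Because $\sum_ea_ev_e=0$, the right side is the vector of the tentatively accepted payment, or zero if there is none. So $\partial y(\xi)$ always equals the sum of the payments carried out so far. By (14), $|y(\xi)(g)|\le\alpha c_g/2$. Section 2.1 now shows that all these payments are feasible in $\alpha G$.

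**Vetoes are rare.** For $i<J$,
$$F_i(\xi')=F_{i+1}(\xi)+\langle h^i,\eta\rangle .$$
Condition on the past. Then $\langle h^i,\eta\rangle=Z-\mathbb EZ$, where $Z$ equals $h_e^i$ with probability $a_e+u_e$, and equals zero if nothing is tentatively accepted. Using (12) and the inequality $\exp x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\bigl(\pm\theta(Z-\mathbb EZ)\bigr)\le\exp(\theta^2\mathbb EZ^2)\le\exp(2\theta^2\nu_i).$$
It follows that
$$\gamma_i\,\mathbb E\cosh\bigl(\theta F_i(\xi')\bigr)\le\exp(-1/J)\,\gamma_{i+1}\cosh\bigl(\theta F_{i+1}(\xi)\bigr).$$
Summing over $i<J$ and over monitors, and using $F_J=0$, gives
$$\mathbb E[\Psi(\xi')\mid\text{past}]\le\exp(-1/J)\,\Psi(\xi)+M\Lambda .$$

A veto occurs only when $\Psi(\xi')>\Psi(\xi)$. So the potential after any step is at most $\Psi(\xi')$. Since $1-\exp(-1/J)\ge1/(2J)$, induction shows that both the memory and the proposal have expected potential at most $2MJ\Lambda$ at every step. By Markov's inequality, each step is vetoed with probability at most $\delta$.

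**Liquidity.** Let $\mathcal C$ be the set of committed steps among the first $T$. The number of accepted payments of type $f$ is
$$A_f=\sum_{t\in\mathcal C}(a_f+\eta_{t,f}+u_{t,f}).$$
Each committed $\eta_t$, except the last $J$, occupies each position of the memory at exactly one later step of $\mathcal C$. So by (11),
$$\sum_{t\in\mathcal C}u_{t,f}=-\sum_eq_e^K(f)\sum_{t\in\mathcal C}\eta_{t,e}+O(1),$$
where the error is bounded independently of $T$.

The sum of $\eta_{t,e}$ over all $T$ steps has mean zero, and the expected number of vetoes is at most $\delta T$. Hence $|\mathbb E\sum_{t\in\mathcal C}\eta_{t,e}|\le\delta T$. Since $|q_e^K(f)|\le\ell2^K$,
$$|\mathbb EA_f-a_fT|\le\delta T\,(2+N\ell2^K)+O(1).$$
Divide by $\lambda_fT\ge T/N$ and apply (13). This gives $\limsup_T|p_f^T-p_f|\le1/(2N)$. ∎

## C Proof of Theorem 4.4

**The instance.** The agents are the points of an $m\times m$ grid and a hub. Extend each row and each column to a closed path of $m+1$ links by attaching both of its ends to the hub. Each row link is a channel of capacity $1$, and there are no other channels.

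There are two kinds of unit payment types.

- For each column link, there is one type in each direction, with target $1/2$.
- For each grid point, there is one type to the hub and one from the hub, with target $1$.

This makes $N=4m^2+2m$ types, and each has probability $1/N$.

The target is balanced, and (2) holds because the network is connected. To check (3), we may take $S$ nonempty and not containing the hub. Let $R\ge2$ and $C$ be the numbers of row links and column links that cross $S$. The set $S$ meets at most $R/2$ rows and $C/2$ columns, so $|S|\le RC/4$. Also $c(S)=R$ and $r(S)=C/(2N)$. Hence
$$\sigma^2(S)=\frac{2|S|+C}N\le\frac{RC}N=2\,c(S)\,r(S).$$

**A test function.** Let $\partial_1$ and $\partial_2$ be the incidence matrices of the row links and the column links, with the hub coordinate deleted. Let $W$ be the $m\times m$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. The matrices
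$$L_1=\partial_1\partial_1^{\mathsf T}=W\otimes I,\qquad L_2=\partial_2\partial_2^{\mathsf T}=I\otimes W$$
commute, so $P=L_1^{-1/2}L_2^{-1/2}$ is positive definite. The eigenvalues of $W^{1/2}$ are $2\sin\frac{\pi j}{2(m+1)}$ for $1\le j\le m$. Therefore, in the Euclidean operator norm,
$$\operatorname{tr}P\ge\Bigl(\frac{(m+1)\ln m}\pi\Bigr)^2,\qquad\|L_2^{-1/2}\|\le\frac{m+1}2,\qquad\|L_i^{-1/2}\partial_i\|=1. \tag{15}$$

**The bound.** Suppose an online policy on $\alpha G$ attains $p$ to within $1/N$. Choose one of the first $T$ steps uniformly at random. Let $x$ be the change in the scores of the grid points from the start until that step. Then $x=\partial_1y$ with $\|y\|_\infty\le\alpha$, so $\|y\|_2\le\alpha(m+1)$.

Given the past, the expected increment of $x$ is $(\partial_2u+z)/N$. Here $u$ lists, for each column link, the difference between the acceptance probabilities of its two types. The vector $z$ lists the same differences for the hub types.

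We have $\|u\|_2\le m+1$. The square of each coordinate of $z$ is at most the sum of the two corresponding refusal probabilities. So $\mathbb E\|z\|_2^2\le2m^2/N+o(1)$, which is at most $1$ for large $T$. By (15),
$$\mathbb E\,|x^{\mathsf T}P(\partial_2u+z)|\le\alpha(m+1)\Bigl(m+1+\frac{m+1}2\Bigr)=\frac32\alpha(m+1)^2 .$$

The expected increments of the bounded function $x^{\mathsf T}Px$ telescope. With each $v_e$ restricted to the grid, this gives
$$\sum_ep_e^T\,v_e^{\mathsf T}Pv_e+2\,\mathbb E\,x^{\mathsf T}P(\partial_2u+z)=o(1).$$
All terms of the first sum are nonnegative, and the hub types contribute at least $2(1-1/N)\operatorname{tr}P-o(1)$. Thus $(1-1/N)\operatorname{tr}P\le\frac32\alpha(m+1)^2$. Since $N\ge20$, (15) gives $\alpha\ge(\ln m)^2/20$. ∎

## D Proof of Theorem 4.5

**The rule.** For $0\le x\le D$, write $\bar x=D-x$ and define
$$\pi(x)=(x+1)(x+2)(\bar x+1)(\bar x+2),\qquad\varphi(x)=\frac2{\bar x+4}-\frac2{x+4}.$$
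On the square $\{0,\dots,D\}^2$, put $w(x,y)=\pi(x)\pi(y)$ and
$$F(x,y)=\sum_{k\ge0}w(x+k,y-k)\bigl(\varphi(x+k)-\varphi(y-k)\bigr),\qquad b(x,y)=\frac{F(x,y)}{w(x,y)}.$$
The sum runs over points of the square. Set $F=w=0$ outside the square.

The summand changes sign when its two coordinates are swapped. So for $x\le y$, the terms with $k\le y-x$ cancel, and
$$F(x,y)=F(y+1,x-1). \tag{16}$$
Since $\varphi$ is strictly increasing, $F(x,y)>0$ for $x>y$. It follows that $b(x,y)=0$ if $x=0$ or $y=D$, and $b(x,y)>0$ otherwise. In particular, balances stay in range.

**The rule is a probability.** Let $x\ge y$ and $d=x-y$. Direct calculation gives
$$\frac{w(x+1,y-1)}{w(x,y)}=(1-A)(1-A'),\qquad\varphi(x)-\varphi(y)=E+E',$$
where
$$A=\frac{2(d+1)}{(x+1)(y+2)},\qquad E=\frac{2d}{(x+4)(y+4)},$$
and $A',E'$ are the same expressions with $(x,y)$ replaced by $(\bar y,\bar x)$.

We have $A\le2/(y+2)\le1$ and $(y+2)^2\le(y+1)(y+4)$. Hence
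$$A\Bigl(1-\frac A2\Bigr)\ge\frac{2d\,(y+1)}{(x+1)(y+2)^2}\ge E .$$
Put $\chi(y)=1/((y+1)(y+2))$. Since $2x+3y+14\le5(x+4)$,
$$A-E=\frac2{(x+1)(y+2)}+\frac{2d\,(2x+3y+14)}{(x+1)(y+2)(x+4)(y+4)}\le12\chi(y).$$
The corresponding bounds hold for $A'$ and $E'$. Let $\Delta=A+A'-AA'-E-E'$. Using $0\le AA'\le(A^2+A'^2)/2$, we obtain
$$0\le\Delta(x,y)\le12\bigl(\chi(y)+\chi(\bar x)\bigr). \tag{17}$$

For $x\ge y$, telescoping gives
$$w(x,y)-F(x,y)=\sum_{k\ge0}(w\Delta)(x+k,y-k)\ge0. \tag{18}$$
For $x<y$, (16) and (18) give $F(x,y)\le w(y+1,x-1)\le w(y,x)=w(x,y)$. So $b\le1$ everywhere.

**The stationary distribution.** The states are the balance vectors $z\in\{0,\dots,D\}^V$ with sum $nD/2$. Let $\mu(z)$ be proportional to $\prod_i\pi(z_i)$. By construction,
$$F(x,y)-F(x+1,y-1)=w(x,y)\bigl(\varphi(x)-\varphi(y)\bigr).$$
So under $\mu$, the probability flow out of $z$ minus the flow into $z$ is
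$$\mu(z)\sum_e\lambda_e\bigl(\varphi(z_{\text{payer}(e)})-\varphi(z_{\text{payee}(e)})\bigr).$$
This vanishes because the demand is balanced. Hence $\mu$ is stationary.

To see that the chain is irreducible, note that a balanced, connected demand is strongly connected. Suppose $z_i>0$ and $z_j<D$. We can move one unit from $i$ to $j$, leaving the other balances unchanged, by induction on the length of a simple directed path from $i$ to $j$. A path of length one is a single payment. Otherwise let $k$ follow $i$ on the path. If $z_k<D$, pay from $i$ to $k$ and then move a unit from $k$ to $j$. If $z_k=D$, use the opposite order. Such moves connect all states.

Every type therefore has failure probability $\mathbb E[1-b(X,Y)]$, where $X$ and $Y$ are the balances of two distinct agents under $\mu$.

**The failure probability.** On each line where $x+y$ is constant, the law of $(X,Y)$ is proportional to $w$. For $x\le y$, (16) gives
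$$(w-F)(x,y)=\bigl[w(y,x)-w(y+1,x-1)\bigr]+(w-F)(y+1,x-1).$$
Sum $w-F$ over one line, using this identity for $x\le y$, and then expand by (18). The term $w\Delta$ at a point with difference $d\ge1$ appears $\lceil d/2\rceil+\lfloor d/2\rfloor=d$ times. So on that line,
$$\sum(w-F)=\sum_{x\ge y}w\cdot(A+A'-AA'+d\Delta).$$
We have $A\le2\sqrt{\chi(y)}$ and $A'\le2\sqrt{\chi(\bar x)}$. By symmetry, $\bar X$ and $Y$ have the same law. With (17) and Jensen's inequality, this yields
$$\mathbb E[1-b(X,Y)]\le4\sqrt{\mathbb E\chi(Y)}+24D\,\mathbb E\chi(Y). \tag{19}$$

The law of $Y$ is proportional to $\pi(y)\omega(y)$, where $\omega(y)=\pi^{*(n-1)}(nD/2-y)$ and $*$ denotes convolution. The sequence $\pi$ is symmetric and log-concave, and so are its convolution powers. Hence $\omega$ is a nonincreasing function of $|y-D/2|$. By convexity, $\chi(y)+\chi(\bar y)$ is a nondecreasing function of $|y-D/2|$. Chebyshev's sum inequality gives
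$$\mathbb E\chi(Y)\le\frac{\sum_y\pi(y)\chi(y)}{\sum_y\pi(y)}=\frac{2\binom{D+3}3}{4\binom{D+5}5}=\frac{10}{(D+4)(D+5)}\le\frac{10}{D^2}.$$
By (19), the failure probability is at most $(4\sqrt{10}+240)/D\le253/D$. ∎
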